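\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed iteration-complexity and near-global optimality of a Jacobi-type ADMM for nonconvex programs with many blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the Jacobi-type non-Euclidean proximal ADMM solves nonconvex programs with many blocks and few coupling constraints almost to \emph{global} optimality, once the costs have been perturbed by Gaussian linear terms. For $p$ lower semicontinuous blocks with bounded domains and values, $O(\log p)$ parallel iterations bring the infeasibility and the objective error from order $p$ down to $O(\log p)$. If smooth strongly convex blocks are also present, the method approaches critical points whose absolute global error is $O(\log^2p/p)$. For mixed-integer strongly convex blocks it converges linearly, and it finds a $\rho$-critical point in $O(\log p\,\log(\rho^{-1}\log p))$ iterations. Every relaxation parameter in $(0,2)$ is allowed.
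\end{abstract}

\section{Introduction}
We study the separable problem
\begin{equation}\label{prob}
f^*:=\inf\Big\{f(x):=\sum_{i=1}^pf_i(x_i)\;:\;Ax:=\sum_{i=1}^pA_ix_i=b\Big\},
\end{equation}
where each $f_i:\R^{n_i}\to(-\infty,\infty]$ is proper and lower semicontinuous, $A_i\in\R^{d\times n_i}$ and $b\in\R^d$. In unit commitment, vehicle charging and other resource allocation models, the number $p$ of blocks is much larger than the number $d$ of constraints, and the blocks often contain integer variables.

Melo and Monteiro \cite{MM} analyzed a Jacobi-type proximal alternating direction method of multipliers (ADMM) for \eqref{prob}. It minimizes the augmented Lagrangian
\[
\cL_\beta(x,\lambda):=f(x)-\ip{\lambda}{Ax-b}+\tfrac\beta2\|Ax-b\|^2,
\]
plus a Bregman distance, in all blocks simultaneously, and then updates $\lambda$. Their motivation was large-scale parallel computation. Assuming a smooth last block, they proved that $O(\rho^{-2})$ iterations produce a $\rho$-critical point. The constant in that bound grows polynomially with $p$, and the point found can be far from optimal. This leaves open whether the method scales to many blocks, and whether its answers are good.

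We answer both questions in the smoothed model of Spielman and Teng \cite{ST}: the instance is arbitrary, and then each nonconvex cost receives an independent Gaussian linear term. The method is that of \cite{MM}, but we run it with a penalty of order $1/p$ and with small proximal terms. In our normalization $f$ and $Ax$ vary over ranges of order $p$. The following hold with probability at least $1-1/p$.
\begin{itemize}
\item[(i)] For arbitrary bounded nonconvex blocks, every iterate after the first $O(\log p)$ satisfies
\[
\|Ax^k-b\|=O(\log p),\qquad f(x^k)\le f^*+O(\log p).
\]
A Slater condition suffices, and no block has to be smooth (Theorem~\ref{thm1}).
\item[(ii)] If there are enough smooth strongly convex blocks (a single large last block will do), then a $\rho$-critical point is found in $O(\log p+\rho^{-2}\log^2p)$ iterations. Every cluster point is critical and has value at most $f^*+O(\log^2p/p)$ (Theorem~\ref{thm2}).
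\item[(iii)] If moreover the nonconvex blocks are mixed-integer strongly convex, then the count drops to $O(\log p\,\log(\rho^{-1}\log p))$ and the iterates converge linearly. The limit makes the globally optimal integer decisions in all but $O(\log p)$ blocks (Theorem~\ref{thm3}).
\end{itemize}
In (ii) and (iii) the constants are polynomial in $d$, in the bounds on the blocks and in the inverse noise level. None of the results requires a zero duality gap. Section~\ref{sec:ex} shows that near-optimality fails without the perturbation, and also under the parameter rule of \cite{MM}.

In the convex setting, the direct Jacobi scheme may diverge \cite{HHY}. Convergence is restored by under-relaxation \cite{HHY} or by proximal terms that in general are $p$ times the penalty \cite{DLPY}. Result (i) holds even with no proximal term.

In the nonconvex setting, ADMM theory is mainly concerned with criticality; see \cite{HLR,WYZ} for sequential updates. For Jacobi-type methods without a smooth last block, the bound $O(\rho^{-4})$ is proved in \cite{SKSPA}, and $\tilde O(\rho^{-3})$ is proved for weakly convex blocks in \cite{MMS}. For mixed-integer problems ADMM is a popular heuristic \cite{TMBB}. It is noted in \cite{BA} that a proximal variant behaves like a convex ADMM once its binary variables stop changing.

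A separate literature uses the Shapley--Folkman lemma, which makes the duality gap of \eqref{prob} small when $p\gg d$ \cite{AE}. Points that realize this gap are computed in \cite{UB,Vuj,Wang,BLOPW,DA,DPOSB} by solving a convexified problem and recovering a primal point from it, or by randomized Frank--Wolfe steps. Those guarantees hold in the worst case, and for a smooth convex coupling cost the gap in \cite{Wang,BLOPW} is $O(1/p)$ in our normalization. We do not improve that gap. We show that plain ADMM, applied to the nonconvex problem itself, attains it up to logarithms, does so in logarithmically many iterations, and then converges. We know of no earlier result of this kind.

Several ingredients are borrowed. That dispersion among nonconvex agents smooths their aggregate response is classical in economics \cite{Tr}. We also use Gaussian smoothing \cite{DBW}, the sliding paraboloid argument behind the Alexandrov--Bakelman--Pucci estimate \cite{CC}, inexact-gradient estimates in the style of \cite{DGN}, and a count of near-ties in the style of \cite{BV}. The lower bound on the potential in Proposition~\ref{prop:pot} follows \cite{MM}.

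Subsection~\ref{sec:not} collects notation and two basic facts. Section~\ref{sec:main} states the assumptions and has three subsections, which describe the method, prove (i), and prove (ii) and (iii). Section~\ref{sec:ex} contains the counterexample. The probabilistic proofs are in the appendix.

\subsection{Notation and basic results}\label{sec:not}
Norms are Euclidean, $\partial$ is the limiting subdifferential \cite{RW}, and $\ell:=\log p$. We write $\Delta u^k:=u^k-u^{k-1}$ and
\[
\delta^2g(\mu;h):=g(\mu+h)+g(\mu-h)-2g(\mu).
\]
For $0\le m\le M$, let $\cD(m,M)$ be the class of differentiable $m$-strongly convex functions on a Euclidean space whose gradient is $M$-Lipschitz. Such a \emph{kernel} $w$ generates the Bregman distance $(dw)(x';x):=w(x')-w(x)-\ip{\nabla w(x)}{x'-x}$.

\begin{lemma}\label{lem:chernoff}
Let $X_i\in[0,u]$ be independent, $X=\sum_iX_i$ and $t>0$. Each of the inequalities $X\le2\E X+ut$ and $X\ge\frac12\E X-ut$ fails with probability at most $e^{-t}$.
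\end{lemma}
\begin{proof}
By convexity, $\E e^{\pm X_i/u}\le\exp((e^{\pm1}-1)\E X_i/u)$. Multiply over $i$ and apply Markov's inequality.
\end{proof}

The next lemma says that a random linear term gives any function global quadratic growth. It is proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
Let $g$ be proper and lower semicontinuous on $\R^n$, with $\|x\|\le\Lambda$ on $\dom g$. Let $c\sim N(0,\sigma^2I)$ and $q>0$. With probability at least $1-q\Lambda\sqrt n/\sigma-q^2\Lambda^2/(2\sigma^2)$, there is $\bar x\in\dom g$ such that
\begin{equation}\label{qg}
g(x)-\ip cx\ge g(\bar x)-\ip c{\bar x}+\tfrac q2\|x-\bar x\|^2\qquad\forall x\in\R^n.
\end{equation}
\end{lemma}

\section{Jacobi-type non-Euclidean ADMM and its smoothed convergence rate}\label{sec:main}

\begin{definition}
A pair $(x,\lambda)$ is \emph{$\rho$-critical} for \eqref{prob} if
\[
\|Ax-b\|\le\rho,\qquad\sum_{i=1}^p\dist\big(A_i^*\lambda,\partial f_i(x_i)\big)^2\le\rho^2.
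\]
It is \emph{critical} if this holds with $\rho=0$.
\end{definition}
This implies the criterion of \cite{MM}, which takes the maximum over the blocks.

Fix $\Lambda\ge1$ and $\sigma\in(0,1]$. The blocks are split into a set $\cN$ of nonconvex blocks and a possibly empty set $\cS$ of strongly convex blocks. We assume:
\begin{itemize}
\item[\bf(A0)] $\|A_i\|\le1$ for all $i$, $\|b\|\le\Lambda p$, $d\le\Lambda$, and $n_i\le\Lambda$ for $i\in\cN$.
\item[\bf(A1)] For $i\in\cN$ we have $f_i=h_i-\ip{c_i}{\cdot}$. Here $h_i$ is proper and lower semicontinuous, $\|x\|\le\Lambda$ and $|h_i(x)|\le\Lambda$ on $\dom h_i$, and the $c_i\sim N(0,\sigma^2I)$ are independent. All other data are deterministic.
\item[\bf(A2)] For $i\in\cS$, the function $f_i$ is $q_i$-strongly convex with $\min f_i=f_i(0)=0$, and $\sum_{i\in\cS}1/q_i\le\Lambda p$.
\item[\bf(A3)] At least one of the following holds:
\begin{itemize}
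\item[(a)] each $f_i$, $i\in\cS$, has an $L_i$-Lipschitz gradient, and $H:=\sum_{i\in\cS}A_iA_i^*/L_i\succeq(p/\Lambda)I$;
\item[(b)] the ball of radius $p/\Lambda$ about $b$ lies in $\sum_{i\in\cN}A_i\conv(\dom h_i)$.
\end{itemize}
\end{itemize}
Condition (A3)(a) plays the role of the last-block assumption of \cite{MM}. It holds for a single block $f_p(x_p)=p\,g(x_p/p)$ with $A_p=I$ and $g$ smooth and strongly convex. It also holds for a fixed fraction of such blocks of ordinary size. Condition (A3)(b) is Slater's condition for the convexified problem, and it allows all blocks to be discrete.

\subsection{The non-Euclidean proximal Jacobi ADMM}
The following is the iteration of \cite{MM} with a different parameter rule.

\medskip\hrule\smallskip
\noindent{\bf Non-Euclidean proximal Jacobi ADMM (NEPJ-ADMM)}
\smallskip\hrule
\begin{itemize}
\item[(0)] Choose $\theta\in(0,2)$ and $\beta=\alpha/p$ with $\alpha\in(0,1]$. Choose $x^0\in\dom f$ with $\sum_{i\in\cS}f_i(x_i^0)\le\Lambda p$, and $\lambda^0$ with $\|\lambda^0\|\le\Lambda$. Set $k=1$.
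\item[(1)] In parallel for all $i$, choose a kernel $w_i^k$, with $w_i^k\in\cD(0,\beta)$ if $i\in\cS$, and let $x_i^k$ minimize
\[
x_i\mapsto\cL_\beta(x^{k-1}_{<i},x_i,x^{k-1}_{>i},\lambda^{k-1})+(dw_i^k)(x_i;x_i^{k-1}).
\]
\item[(2)] Set $\lambda^k=\lambda^{k-1}-\theta\beta(Ax^k-b)$, increase $k$ by one, and return to (1).
\end{itemize}
\hrule\medskip

We make three comments. First, define
\[
r^k:=Ax^k-b,\qquad\mu^k:=\lambda^{k-1}-\beta r^{k-1}.
\]
Expanding the square shows that $x_i^k$ minimizes
\begin{equation}\label{sub}
f_i(x)-\ip{\mu^k}{A_ix}+Q_i^k(x),\qquad Q_i^k(x):=\tfrac\beta2\|A_i(x-x_i^{k-1})\|^2+(dw_i^k)(x;x_i^{k-1}).
\end{equation}
A minimizer exists by (A1) and (A2). For $k\ge1$ we have
\begin{equation}\label{mu}
\Delta\mu^{k+1}=-\theta\beta r^k-\beta\Delta r^k,\qquad A_i^*\mu^k-\pi_i^k\in\partial f_i(x_i^k),\quad\text{where }\pi_i^k:=\nabla Q_i^k(x_i^k).
\end{equation}

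Second, we use the following conventions. The letter $K$ denotes positive constants that depend only on $(\Lambda,\sigma,\theta)$ and may change from line to line. The number $\alpha$ is fixed, and is small in terms of $(\Lambda,\sigma,\theta)$. The letter $C$ denotes constants that may also depend on $\alpha$, and in Subsection~\ref{sec:crit} on the kernel constants. We assume throughout that $p\ge C$. Under (A3)(a), every constant below arises from finitely many arithmetic operations and logarithms, so $1/\alpha$, $K$ and $C$ can be taken polynomial in $\Lambda$, $1/\sigma$ and $1/\theta$. Under (A3)(b) they may be exponential.

Third, our high-probability events concern only the vectors $c_i$. On those events the conclusions hold for all admissible starting points, kernels and subproblem solutions.

\subsection{Convergence rate analysis: global optimality}
In this subsection $w_i^k\in\cD(0,M)$ for $i\in\cN$, where $M\ge0$ is fixed. Put
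\[
\tau:=\beta+M,\qquad B:=\ell+pM.
\]
Let $\tau_i:=\tau$ for $i\in\cN$ and $\tau_i:=2\beta$ for $i\in\cS$, so that $0\le Q_i^k(x)\le\frac{\tau_i}2\|x-x_i^{k-1}\|^2$.

Define the negative dual function $\Psi$ and the reduced costs $e_i\ge0$ by
\begin{gather*}
\varphi_i(\mu):=\max_x\{\ip\mu{A_ix}-f_i(x)\},\qquad\Psi(\mu):=\sum_i\varphi_i(\mu)-\ip\mu b,\\
e_i(x_i;\mu):=f_i(x_i)-\ip\mu{A_ix_i}+\varphi_i(\mu).
\end{gather*}
Weak duality gives $v^*:=-\inf\Psi\le f^*$. The total reduced cost is
\begin{equation}\label{Edef}
E(x;\mu):=\sum_ie_i(x_i;\mu)=f(x)-\ip\mu{Ax-b}+\Psi(\mu),
\end{equation}
and it satisfies
\begin{equation}\label{Eid}
E(x;\nu)=E(x;\mu)+\Psi(\nu)-\Psi(\mu)-\ip{\nu-\mu}{Ax-b}.
\end{equation}
We will track the quantities
\begin{gather*}
G_k:=\Psi(\mu^k)+v^*,\qquad\eps_k:=E(x^k;\mu^k),\qquad\bar\eps_k:=E(x^{k-1};\mu^k),\\
V_k:=G_k+\bar\eps_k+\beta\big(\tfrac12+\tfrac\theta4\big)\|r^{k-1}\|^2.
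\end{gather*}

\begin{lemma}\label{lem:apriori}
There are $K_0,R\ge1$, depending only on $\Lambda$, with the following property. If
\begin{equation}\label{E0}
\textstyle\sum_{i\in\cN}\|c_i\|\le2\sigma\Lambda p,
\end{equation}
then $\Psi$ has a minimizer $\lambda^*$, we have $V_1\le K_0p$, and every $\mu$ with $\Psi(\mu)+v^*\le K_0p$ lies in $\B:=\{\mu:\|\mu\|\le R\}$.
\end{lemma}
\begin{proof}
In this proof $K$ depends only on $\Lambda$. By \eqref{E0}, $\sum_{i\in\cN}\sup_{\dom f_i}|f_i|\le3\Lambda^2p$. For $i\in\cS$ we have $0\le\varphi_i(\mu)\le\|\mu\|^2/(2q_i)$. Hence $\Psi(\mu)\le Kp(1+\|\mu\|^2)$.

Under (A3)(a) we have $\varphi_i(\mu)\ge\|A_i^*\mu\|^2/(2L_i)$ for $i\in\cS$, so
\[
\Psi(\mu)\ge p\|\mu\|^2/(2\Lambda)-2\Lambda p\|\mu\|-3\Lambda^2p.
\]
Under (A3)(b) we have $\Psi(\mu)\ge p\|\mu\|/\Lambda-3\Lambda^2p$. In both cases $\Psi(\mu)\ge p\|\mu\|/\Lambda-Kp$. So $\lambda^*$ exists and $|v^*|\le Kp$.

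By Cauchy--Schwarz,
\[
\sum_{i\in\cS}\|x_i^0\|\le\Big(\sum_{i\in\cS}2/q_i\Big)^{1/2}\Big(\sum_{i\in\cS}f_i(x_i^0)\Big)^{1/2}\le2\Lambda p.
\]
Thus $\|r^0\|\le4\Lambda p$ and $\|\mu^1\|\le5\Lambda$, and \eqref{Edef} gives $V_1\le K_0p$ for a suitable $K_0$. The lower bound on $\Psi$ then determines $R$.
\end{proof}

The next lemma contains all the randomness used in this subsection. Part (a) says that $\Psi$ is smooth and strongly convex up to a very small error. Part (b) says that at every multiplier almost all blocks have a well separated minimizer. The proof is in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
Let $\tau\le1/8$. There are constants $S\ge\Gamma>0$, depending only on $(\Lambda,\sigma)$, such that with probability at least $1-1/(2p)$, inequality \eqref{E0} and the following statements hold.
\begin{itemize}
\item[(a)] For all $\mu\in\B$,
\[
\delta^2\Psi(\mu;h)\le Sp\|h\|^2+K\ell^2/p\quad\forall h\in\R^d,\qquad\delta^2\Psi(\mu;h)\ge\Gamma p\|h\|^2-K\ell^2/p\quad\forall h\in\B.
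\]
\item[(b)] For each $\mu\in\B$, all but at most $KB$ indices $i\in\cN$ satisfy
\begin{equation}\label{sep}
2\tau_i\|x-x'\|^2\le e_i(x;\mu)+e_i(x';\mu)+4\Lambda/p^2\qquad\forall x,x'\in\dom f_i.
\end{equation}
\end{itemize}
\end{lemma}

From now on we work on this event, and we require $\alpha\le1/(16\max\{\Lambda,S\})$. Then $q_i\ge1/(\Lambda p)\ge16\beta$ for $i\in\cS$, so \eqref{sep} holds for these blocks too, by strong convexity.

\begin{lemma}\label{lem:three}
There is $\eta=KB^2/p$ such that, whenever $\mu^k\in\B$,
\begin{align}
\eps_k&\le\tfrac14\bar\eps_k+\eta,\qquad\beta\|\Delta x^k\|^2\le\eps_k+\bar\eps_k+\eta,\label{i1}\\
\bar\eps_{k+1}&\le2\eps_k+Sp\|\Delta\mu^{k+1}\|^2+\eta,\label{i2}\\
G_k&\le\tfrac4{\Gamma p}\|r^k\|^2+2\eps_k+\eta.\label{i3}
\end{align}
\end{lemma}
\begin{proof}
Choose $u_i$ with $e_i(u_i;\mu^k)=0$. Comparing $x_i^k$ with $u_i$ in \eqref{sub} gives
\[
e_i(x_i^k;\mu^k)\le\tfrac{\tau_i}2\|u_i-x_i^{k-1}\|^2.
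\]
If \eqref{sep} holds at $\mu^k$, the right side is at most $\frac14e_i(x_i^{k-1};\mu^k)+\Lambda/p^2$. For the other $KB$ blocks it is at most $2\tau\Lambda^2$. Since $\tau\le B/p$, summing over $i$ gives the first inequality of \eqref{i1}. The second follows in the same way, by applying \eqref{sep} to $x_i^k$ and $x_i^{k-1}$.

By \eqref{Edef} and $E\ge0$,
\[
E(x;\mu+h)-2E(x;\mu)\le E(x;\mu+h)+E(x;\mu-h)-2E(x;\mu)=\delta^2\Psi(\mu;h).
\]
Together with Lemma~\ref{lem:random}(a), this gives \eqref{i2}.

Apply the lower bound in Lemma~\ref{lem:random}(a) at the midpoint of $\mu^k$ and $\lambda^*$, where $\Psi$ is at least $\Psi(\lambda^*)$. This gives $G_k\ge\Gamma p\|\mu^k-\lambda^*\|^2/4-\eta$. Identity \eqref{Eid} with $\nu=\lambda^*$ then yields
\[
G_k\le\ip{r^k}{\mu^k-\lambda^*}+\eps_k\le\frac{2\|r^k\|^2}{\Gamma p}+\frac{\Gamma p}8\|\mu^k-\lambda^*\|^2+\eps_k\le\frac{2\|r^k\|^2}{\Gamma p}+\frac{G_k+\eta}2+\eps_k,
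\]
which is \eqref{i3}.
\end{proof}

The next proposition shows that $V_k$ contracts down to the level $B^2/p$.

\begin{proposition}\label{prop:phase1}
If $M\le1/C$, then $\mu^k\in\B$ for all $k\ge1$. Moreover, for all $k\ge C\ell$,
\[
G_k+\eps_k\le CB^2/p,\qquad\|r^{k-1}\|+\|r^k\|+\|\Delta x^k\|\le CB.
\]
\end{proposition}
\begin{proof}
Suppose that $V_k\le K_0p$. Then $\mu^k\in\B$ by Lemma~\ref{lem:apriori}. Identity \eqref{Eid} gives
\[
G_{k+1}=G_k+\ip{r^k}{\Delta\mu^{k+1}}+\bar\eps_{k+1}-\eps_k.
\]
Using \eqref{i2} and then \eqref{i1}, we obtain
\[
G_{k+1}+\bar\eps_{k+1}\le G_k+\tfrac34\bar\eps_k+\ip{r^k}{\Delta\mu^{k+1}}+2Sp\|\Delta\mu^{k+1}\|^2+5\eta.
\]
By \eqref{mu}, $16S\alpha\le1$ and $\theta<2$,
\begin{align*}
\ip{r^k}{\Delta\mu^{k+1}}&=-\theta\beta\|r^k\|^2-\tfrac\beta2\big(\|r^k\|^2-\|r^{k-1}\|^2+\|\Delta r^k\|^2\big),\\
2Sp\|\Delta\mu^{k+1}\|^2&\le\tfrac{\theta\beta}2\|r^k\|^2+\tfrac\beta2\|\Delta r^k\|^2.
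\end{align*}
Therefore
\[
G_{k+1}+\bar\eps_{k+1}+\tfrac\beta2(1+\theta)\|r^k\|^2\le G_k+\tfrac34\bar\eps_k+\tfrac\beta2\|r^{k-1}\|^2+5\eta.
\]
Let $\chi:=\theta\alpha\Gamma/16$, which is at most $\theta/256$. By \eqref{i3} and \eqref{i1},
\[
\chi G_k\le\tfrac{\theta\beta}4\|r^k\|^2+\tfrac\chi2\bar\eps_k+3\chi\eta.
\]
Add the last two inequalities. Since $\frac34+\frac\chi2\le1-\chi$ and $\frac12\le(1-\chi)(\frac12+\frac\theta4)$, we get
\[
V_{k+1}\le(1-\chi)V_k+6\eta.
\]

If $p\ge C$ and $M\le1/C$, then $6\eta/\chi\le K_0p$, and so $V_{k+1}\le K_0p$. By induction the recursion holds for all $k$, and
\[
V_k\le(1-\chi)^{k-1}K_0p+6\eta/\chi.
\]
For $k\ge1+2\ell/\chi$ the right side is at most $CB^2/p$. The stated bounds follow from the definitions of $V_k$ and $V_{k+1}$ and from \eqref{i1}.
\end{proof}

We can now state the first main result. Note that $B=O(\log p)$ when $M=O(\log p/p)$, and in particular when all kernels are zero.

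\begin{theorem}\label{thm1}
Assume (A0)--(A3), and let $w_i^k\in\cD(0,M)$ for $i\in\cN$, with $M\le1/C$. Put $B=\log p+pM$. With probability at least $1-1/p$, the following hold for every $k\ge C\log p$.
\begin{itemize}
\item[(a)] $\|Ax^k-b\|\le CB$ and $|f(x^k)-v^*|\le CB$. In particular, $f(x^k)\le f^*+CB$.
\item[(b)] $f(x^k)\le f(x)+CB^2/p$ for every $x$ with $Ax=Ax^k$.
\item[(c)] Under (A3)(a), let $\tilde x$ be obtained from $x^k$ by subtracting $A_i^*H^{-1}r^k/L_i$ from each block $i\in\cS$. Then $A\tilde x=b$ and $f(\tilde x)\le f^*+CB^2/p$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{Edef}, $f(x^k)=v^*+\eps_k-G_k+\ip{\mu^k}{r^k}$. Hence (a) follows from Proposition~\ref{prop:phase1} and $B\le p$.

If $Ax=Ax^k$, then $f(x^k)-f(x)=\eps_k-E(x;\mu^k)\le\eps_k$. This gives (b).

In (c), feasibility follows from the definition of $H$. A nonnegative function $e$ with $L$-Lipschitz gradient satisfies $\|\nabla e\|^2\le2Le$, and hence $e(x+u)\le2e(x)+L\|u\|^2$. Applying this to $e_i(\cdot;\mu^k)$ for $i\in\cS$ gives
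\[
f(\tilde x)=E(\tilde x;\mu^k)-\Psi(\mu^k)\le v^*+2\eps_k+\ip{r^k}{H^{-1}r^k}\le v^*+CB^2/p.\qedhere
\]
\end{proof}

The perturbation may also be added by the user. Take any fixed instance with costs $h_i$ that satisfies (A3)(a), draw the $c_i$, and use zero kernels. By \eqref{E0}, the point $\tilde x$ is within $4\Lambda^2\sigma p+C\ell^2/p$ of the global optimum of the \emph{unperturbed} problem. So an error of $O(\sigma)$ per block is reached in $\mathrm{poly}(1/\sigma)\log p$ iterations, provided $p\ge\mathrm{poly}(1/\sigma)$.

\subsection{Convergence rate analysis: critical points}\label{sec:crit}
So far the method has behaved like an inexact gradient method on the dual. That alone cannot give convergence, because a fixed point of dual ascent satisfies $E=0$ and $Ax=b$, which forces a zero duality gap. The kernels remove this obstruction.

Throughout this subsection we assume (A3)(a). Our strongest result also uses the following condition.
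\begin{itemize}
\item[\bf(A4)] For $i\in\cN$ we have $x_i=(z_i,y_i)$, where on $\dom h_i$ the part $z_i$ ranges over a set $Z_i$ of at most $\Lambda$ binary vectors. For each $z\in Z_i$, the function $h_i(z,\cdot)$ is proper and $(1/\Lambda)$-strongly convex. The part $y_i$ may be absent.
\end{itemize}
Let $k_0=\lceil C\ell\rceil$ be large enough for Proposition~\ref{prop:phase1}. We consider two rules for the kernels of the blocks $i\in\cN$.
\begin{itemize}
\item[\bf(R1)] Take $w_i^k\in\cD(0,\ell/p)$ for $k\le k_0$, and $w_i^k\in\cD(m,\Lambda m)$ for $k>k_0$. Here $m$ is a sufficiently large constant.
\item[\bf(R2)] Under (A4), take $w_i^k(z,y)=\frac m2\|z\|^2+\tilde w_i^k(y)$ for all $k$, with $\tilde w_i^k\in\cD(0,\beta)$. Here $m=\gamma\ell/p$ and $\gamma\ge1$ is a sufficiently large constant.
\end{itemize}
Proposition~\ref{prop:phase1} applies with $B\le C\ell$, up to iteration $k_0$ under (R1) and to all iterations under (R2).

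We first examine (R2). For distinct $z,z'\in Z_i$, define
\begin{gather*}
v_{i,z}(\mu):=\min_y\{f_i(z,y)-\ip\mu{A_i(z,y)}\},\\
\Theta_{i,z,z'}(\mu):=v_{i,z}(\mu)-v_{i,z'}(\mu)-\tfrac m2\|z-z'\|^2.
\end{gather*}
Each function $\Theta_{i,z,z'}$ is $2\Lambda$-Lipschitz. The next lemma is proved in Appendix~\ref{app:random}. Under (R2) we also work on its event.

\begin{lemma}\label{lem:ties}
With probability at least $1-1/(2p)$, the following holds for all $\mu\in\B$ and $s\ge0$. At most $K(ps+\ell)$ blocks $i\in\cN$ have $|\Theta_{i,z,z'}(\mu)|\le s$ for some $z\ne z'$. The constant $K$ does not depend on $m$.
\end{lemma}

Say that block $i$ \emph{switches} at iteration $k$ if $z_i^k\ne z_i^{k-1}$, and let $W_k$ be the number of such blocks. The next result shows that switches are rare and nearly monotone in the multiplier. It relies on the fact that $\|z-z'\|^2$ is a metric on binary vectors.

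\begin{lemma}\label{lem:switch}
Under (R2), for $k\ge2$ we have $W_k\le K(p\|\Delta\mu^k\|+\ell)$. Moreover, every switching block satisfies
\[
\ip{\Delta\mu^k}{A_i\Delta x_i^k}\ge-2\beta\big(\|\Delta x_i^k\|^2+\|\Delta x_i^{k-1}\|^2\big).
\]
\end{lemma}
\begin{proof}
Fix a switching block and drop the index $i$. Write $z=z^{k-1}$, $z'=z^k$, and $g^j(x)=f_i(x)-\ip{\mu^j}{A_ix}$. For every $x\in\dom f_i$ with binary part $z$, the optimality of $x^k$ in \eqref{sub} gives
\begin{equation}\label{s1}
g^k(x^k)+\tfrac m2\|z-z'\|^2\le g^k(x)+\beta\|x-x^{k-1}\|^2.
\end{equation}
For every $x'\in\dom f_i$ with binary part $z'$, the optimality of $x^{k-1}$ and the inequality $\|z'-z^{k-2}\|^2\le\|z'-z\|^2+\|z-z^{k-2}\|^2$ give
\begin{equation}\label{s2}
g^{k-1}(x^{k-1})\le g^{k-1}(x')+\tfrac m2\|z-z'\|^2+\beta\|x'-x^{k-2}\|^2.
\end{equation}
Add \eqref{s1} with $x=x^{k-1}$ to \eqref{s2} with $x'=x^k$. The result is $-\ip{\Delta\mu^k}{A_i\Delta x^k}\le\beta\|x^k-x^{k-2}\|^2$, which implies the second claim.

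Now choose $x$ and $x'$ to attain $v_z(\mu^k)$ and $v_{z'}(\mu^{k-1})$. Then \eqref{s1} gives $\Theta_{z,z'}(\mu^k)\ge-4\Lambda^2\beta$, and \eqref{s2} gives $\Theta_{z,z'}(\mu^{k-1})\le4\Lambda^2\beta$. Hence
\[
|\Theta_{z,z'}(\mu^k)|\le4\Lambda^2\beta+2\Lambda\|\Delta\mu^k\|.
\]
Since $\mu^k\in\B$ and $p\beta\le1\le\ell$, Lemma~\ref{lem:ties} proves the first claim.
\end{proof}

From here on we treat both rules together. For $k\ge k_0$ put $U_k:=\|\Delta r^k\|^2+\|\Delta x^k\|^2$. For $k>k_0$ put
\[
D_k:=\frac m2\sum_{i\in\cN}\|\Delta x_i^k\|^2\ \text{ under (R1)},\qquad D_k:=\frac m2W_k\ \text{ under (R2)}.
\]
In both cases $D_k\le\sum_iQ_i^k(x_i^k)$.

\begin{lemma}\label{lem:mono}
There is $\kappa\in(0,1]$, depending only on $(\Lambda,\sigma,\theta)$, such that for $k>k_0$,
\begin{equation}\label{mono}
\ip{\Delta\mu^k}{\Delta r^k}\ge\kappa\big(p\|\Delta\mu^k\|^2+U_k/p\big)-4\beta(U_k+U_{k-1})-\zeta D_k,
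\end{equation}
where $\zeta=K/m$ under (R1) and $\zeta=K/\gamma$ under (R2).
\end{lemma}
\begin{proof}
Call a block \emph{quiet} if it lies in $\cS$, or if (R2) is used and the block does not switch at iteration $k$. Let $T$ and $J$ be the sums of $\|\Delta x_i^k\|$ over the quiet blocks and over the other blocks, respectively. Then $U_k\le4T^2+4J^2$. Write $a_i:=\|\Delta x_i^k\|^2+\|\Delta x_i^{k-1}\|^2$.

Let $i\in\cS$. By \eqref{mu}, the vector $g:=A_i^*\Delta\mu^k-\Delta\pi_i^k$ equals $\nabla f_i(x_i^k)-\nabla f_i(x_i^{k-1})$. Strong convexity and cocoercivity give
\[
\ip g{\Delta x_i^k}\ge\tfrac{q_i}2\|\Delta x_i^k\|^2+\tfrac1{2L_i}\|g\|^2.
\]
We have $\|\pi_i^j\|\le2\beta\|\Delta x_i^j\|$ and $L_i\ge q_i\ge16\beta$. Hence $|\ip{\Delta\pi_i^k}{\Delta x_i^k}|\le3\beta a_i$ and $\|\Delta\pi_i^k\|^2/(2L_i)\le\beta a_i$. Since $\|g\|^2\ge\frac12\|A_i^*\Delta\mu^k\|^2-\|\Delta\pi_i^k\|^2$, it follows that
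\begin{equation}\label{quiet}
\ip{\Delta\mu^k}{A_i\Delta x_i^k}\ge\tfrac{q_i}2\|\Delta x_i^k\|^2+\tfrac1{4L_i}\|A_i^*\Delta\mu^k\|^2-4\beta a_i.
\end{equation}

For a quiet block $i\in\cN$, the optimality conditions in $y$ at iterations $k-1$ and $k$ involve the same strongly convex function $f_i(z_i^k,\cdot)$. The $y$-part of $\pi_i^j$ has norm at most $2\beta\|\Delta x_i^j\|$. So \eqref{quiet} holds with $q_i:=1/\Lambda$ and without the term in $L_i$.

The sum of $1/q_i$ over the quiet blocks is at most $2\Lambda p$. Summing \eqref{quiet}, and using Cauchy--Schwarz and (A3)(a), we obtain
\begin{equation}\label{qsum}
\sum_{\rm quiet}\ip{\Delta\mu^k}{A_i\Delta x_i^k}\ge\frac{T^2}{4\Lambda p}+\frac p{4\Lambda}\|\Delta\mu^k\|^2-4\beta\sum_{\rm quiet}a_i.
\end{equation}
Note also that $\sum_ia_i\le U_k+U_{k-1}$.

Under (R1), the remaining blocks contribute at least
\[
-\|\Delta\mu^k\|J\ge-\tfrac p{8\Lambda}\|\Delta\mu^k\|^2-2\Lambda J^2/p.
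\]
Since $T^2\ge U_k/4-J^2$ and $J^2/p\le2D_k/m$, inequality \eqref{mono} follows.

Under (R2), Lemma~\ref{lem:switch} shows that each remaining block contributes at least $-2\beta a_i$. It also gives $W_k^2\le KW_k(p\|\Delta\mu^k\|+\ell)$, and hence $W_k^2\le K(p^2\|\Delta\mu^k\|^2+\ell W_k)$. Since $J\le2\Lambda W_k$ and $\ell W_k/p=2D_k/\gamma$, we get
\[
U_k/p\le K\big(T^2/p+p\|\Delta\mu^k\|^2+D_k/\gamma\big).
\]
A small multiple of this inequality, combined with \eqref{qsum}, gives \eqref{mono}.
\end{proof}

We now impose the last requirements on the parameters. Take $\alpha\le\kappa/24$ and set $\omega:=\kappa\theta\alpha\le1/2$. Then take $m$ in (R1), or $\gamma$ in (R2), so large that $\zeta\le\omega/6$. Define
\[
Y_k:=\frac{\theta\beta}2\|r^k\|^2+\frac\kappa{2p}U_k,\qquad\hat\cL_k:=\cL_\beta(x^k,\lambda^k)+\Big(\frac3\omega-3\Big)Y_k.
\]

\begin{proposition}\label{prop:pot}
Under (R1) or (R2), the following statements hold.
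\begin{itemize}
\item[(a)] For $k>k_0$ we have $Y_k\le(1-\omega)Y_{k-1}+\zeta D_k$ and $\hat\cL_k\le\hat\cL_{k-1}-Y_k-D_k/2$.
\item[(b)] For $k\ge k_0$ we have $v^*\le\hat\cL_k\le v^*+C\ell^2/p$. Moreover, $Y_{k_0}+\sum_{k>k_0}(Y_k+D_k)\le C\ell^2/p$.
\item[(c)] The sequence $\{(x^k,\lambda^k)\}$ is bounded. Each cluster point $(\bar x,\bar\lambda)$ is critical and satisfies $f(\bar x)\le v^*+C\ell^2/p$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) By \eqref{mu}, $\theta\beta r^{k-1}=-\Delta\mu^k-\beta\Delta r^{k-1}$. Using this and \eqref{mono},
\begin{align*}
\tfrac{\theta\beta}2\big(\|r^k\|^2-\|r^{k-1}\|^2\big)&=-\ip{\Delta\mu^k}{\Delta r^k}-\beta\ip{\Delta r^{k-1}}{\Delta r^k}+\tfrac{\theta\beta}2\|\Delta r^k\|^2\\
&\le-\kappa p\|\Delta\mu^k\|^2-(\kappa/p-6\beta)U_k+5\beta U_{k-1}+\zeta D_k.
\end{align*}
The same identity gives $\|\Delta\mu^k\|^2\ge\frac12\theta^2\beta^2\|r^{k-1}\|^2-\beta^2U_{k-1}$. Therefore
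\[
\tfrac{\theta\beta}2\|r^k\|^2+(\kappa/p-6\beta)U_k\le(1-\omega)\tfrac{\theta\beta}2\|r^{k-1}\|^2+6\beta U_{k-1}+\zeta D_k.
\]
Since $6\beta\le\kappa/(4p)$ and $\omega\le1/2$, the first claim follows.

Comparing $x_i^k$ with $x_i^{k-1}$ in \eqref{sub} gives $f(x^k)-f(x^{k-1})-\ip{\mu^k}{\Delta r^k}\le-D_k$. Hence
\[
\cL_\beta(x^k,\lambda^k)-\cL_\beta(x^{k-1},\lambda^{k-1})\le-D_k+\tfrac\beta2\|\Delta r^k\|^2+\theta\beta\|r^k\|^2\le-D_k+2Y_k.
\]
It follows that
\[
\hat\cL_k+Y_k\le\cL_\beta(x^{k-1},\lambda^{k-1})-D_k+\tfrac3\omega Y_k\le\hat\cL_{k-1}-(1-3\zeta/\omega)D_k,
\]
which gives the second claim.

(b) By \eqref{Edef},
\[
\cL_\beta(x^k,\lambda^k)=v^*+\eps_k-G_k+\ip{\mu^k-\lambda^k}{r^k}+\tfrac\beta2\|r^k\|^2,\qquad\mu^k-\lambda^k=\theta\beta r^k-\beta r^{k-1}.
\]
So Proposition~\ref{prop:phase1} gives $Y_{k_0}\le C\ell^2/p$ and $\hat\cL_{k_0}\le v^*+C\ell^2/p$. On the other hand, $E(x^k;\lambda^*)\ge0$ implies
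\[
\hat\cL_k\ge v^*-\ip{\lambda^k-\lambda^*}{r^k}\ge v^*+\frac{\|\lambda^k-\lambda^*\|^2-\|\lambda^{k-1}-\lambda^*\|^2}{2\theta\beta}.
\]
Suppose that $\hat\cL_j<v^*$ for some $j\ge k_0$. By (a), $\|\lambda^k-\lambda^*\|^2$ would then drop by a fixed positive amount at every later iteration, which is impossible. Hence $\hat\cL_k\ge v^*$, and summing (a) proves (b).

(c) By (b), the vectors $r^k$, $\Delta x^k$, $\pi_i^k$ and $\lambda^k-\mu^k$ tend to zero, and
\begin{equation}\label{fb}
f(x^k)\le v^*+C\ell^2/p+\|\lambda^k\|\,\|r^k\|.
\end{equation}
For $i\in\cS$ we have $\|\nabla f_i\|^2\le2L_if_i$. So \eqref{mu} gives
\[
\frac p\Lambda\|\mu^k\|^2\le\sum_{i\in\cS}\frac{\|A_i^*\mu^k\|^2}{L_i}\le4\sum_{i\in\cS}f_i(x_i^k)+o(1)\le4f(x^k)+12\Lambda^2p+o(1).
\]
Together with \eqref{fb}, this shows that $\{\lambda^k\}$ is bounded. Then $\{f(x^k)\}$ is bounded above, and $\{x^k\}$ is bounded by (A1) and (A2).

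Let $(\bar x,\bar\lambda)$ be a cluster point. Then $A\bar x=b$, and the bound on $f(\bar x)$ follows from \eqref{fb} and lower semicontinuity. Comparing $x_i^k$ with $\bar x_i$ in \eqref{sub} shows that $f_i(x_i^k)\to f_i(\bar x_i)$ along the subsequence. We may therefore pass to the limit in the inclusion of \eqref{mu}, which gives $A_i^*\bar\lambda\in\partial f_i(\bar x_i)$.
\end{proof}

The two remaining main results follow from this proposition. The first covers arbitrary nonconvex blocks.

\begin{theorem}\label{thm2}
Assume (A0)--(A2) and (A3)(a), and use (R1). With probability at least $1-1/p$, the following hold.
\begin{itemize}
\item[(a)] For every $j\ge1$ there is $k\in(k_0,k_0+j]$ such that
\[
\|Ax^k-b\|\le\frac{C\log p}{\sqrt j},\qquad\Big(\sum_i\dist\big(A_i^*\mu^k,\partial f_i(x_i^k)\big)^2\Big)^{1/2}\le\frac{C\log p}{\sqrt{pj}}.
\]
Hence a $\rho$-critical pair is found within $C(\log p+\rho^{-2}\log^2p)$ iterations.
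\item[(b)] The iterates are bounded. Every cluster point is critical and has value at most $f^*+C\log^2p/p$.
\end{itemize}
\end{theorem}
\begin{proof}
For $k>k_0$ we have $\|r^k\|^2\le CpY_k$ and
\[
\sum_i\|\pi_i^k\|^2\le CD_k+4\beta^2U_k\le C(D_k+Y_k).
\]
Choose $k\in(k_0,k_0+j]$ to minimize $Y_k+D_k$. Then (a) follows from \eqref{mu} and Proposition~\ref{prop:pot}(b). Part (b) is Proposition~\ref{prop:pot}(c).
\end{proof}

For mixed-integer blocks the kernels can stay fixed, and the dependence on $\rho$ becomes logarithmic.

\begin{theorem}\label{thm3}
Assume (A0)--(A2), (A3)(a) and (A4), and use (R2). With probability at least $1-1/p$, the following hold.
\begin{itemize}
\item[(a)] After iteration $k_0$ there are at most $C\log p$ switches in total.
\item[(b)] For every $\rho\in(0,1]$, the pair $(x^k,\mu^k)$ is $\rho$-critical for all but $C\log p\,\log(\rho^{-1}\log p)$ values of $k$.
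\item[(c)] The sequence $\{(x^k,\lambda^k)\}$ converges R-linearly, with a ratio independent of $p$, to a critical point $(\bar x,\bar\lambda)$ with $f(\bar x)\le f^*+C\log^2p/p$.
\item[(d)] The binary part of $\bar x$ differs from that of any global minimizer in at most $C\log p$ blocks.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Proposition~\ref{prop:pot}(b) gives $\sum_{k>k_0}W_k\le C\ell^2/(pm)\le C\ell$.

(b) By (a), the iterations after $k_0$ consist of at most $C\ell$ iterations with a switch and at most $C\ell+1$ runs without one. At the start of each run, $Y_k\le C\ell^2/p$. Within a run $D_k=0$, so $Y_k\le(1-\omega)Y_{k-1}$. Since $\|r^k\|^2+\sum_i\|\pi_i^k\|^2\le CpY_k$, only the first $C\log(\ell/\rho)$ iterations of a run can fail to be $\rho$-critical.

(c) The last run is infinite. On it, $\|\Delta x^k\|$ and $\|\Delta\lambda^k\|=\theta\beta\|r^k\|$ are at most a multiple of $(1-\omega)^{k/2}$. So the sequence converges R-linearly, and Proposition~\ref{prop:pot}(c) applies to its limit.

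(d) Let $x^*$ be a global minimizer, and put $s_i:=e_i(\bar x_i;\lambda^*)+e_i(x_i^*;\lambda^*)$. Both points are feasible, so
\[
\sum_is_i=f(\bar x)+f^*-2v^*\le C\ell^2/p.
\]
Hence at most $C\ell$ blocks have $s_i>\ell/p$. Consider any other block in which the binary parts $z$ and $z'$ of the two points differ. Both $v_{i,z}(\lambda^*)+\varphi_i(\lambda^*)$ and $v_{i,z'}(\lambda^*)+\varphi_i(\lambda^*)$ lie in $[0,s_i]$. Therefore
\[
|\Theta_{i,z,z'}(\lambda^*)|\le\ell/p+m\Lambda/2\le C\ell/p.
\]
By Lemma~\ref{lem:ties}, there are at most $C\ell$ such blocks.
\end{proof}

\section{The role of the perturbation and of the parameters}\label{sec:ex}
Consider the instance
\begin{equation}\label{ex}
\min\Big\{-\sum_{i<p}\big(\tfrac12+c_i\big)x_i+\frac{x_p^2}{2p}\;:\;\sum_{i=1}^px_i=0,\ \ x_1,\dots,x_{p-1}\in\{0,1\}\Big\},
\end{equation}
started from $x^0=0$ and $\lambda^0=0$. For Gaussian $c_i$ it satisfies (A0)--(A2), (A3)(a) and (A4) with $\Lambda=1$. So Theorem~\ref{thm3} gives an error of $O(\log^2p/p)$.

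\begin{proposition}
For large $p$, the following hold for \eqref{ex}.
\begin{itemize}
\item[(a)] Let $c_i\sim N(0,\sigma^2)$ with $\sigma\le1$, and let the parameters satisfy the conditions $\delta_i>0$ of \cite{MM}. With probability tending to one, $x^k=0$ for all $k$ and $f(0)\ge f^*+p/9$.
\item[(b)] Let $c_i=0$, and let the binary blocks use the same kernels and the same tie-breaking rule. For any $\beta$ and $\theta$, every feasible point that shares its binary part with an iterate has value at least $f^*+p/9$.
\end{itemize}
\end{proposition}
\begin{proof}
Setting the first $\lfloor p/2\rfloor$ variables to one gives $f^*\le-p/8+1-\sum_{i\le p/2}c_i$.

(a) Let $m_i$ be the strong convexity modulus of the $i$-th kernel. On this instance, the conditions of \cite{MM} imply
\[
\frac{m_p}4>\frac{(p+1)(p^{-2}+2m_p^2)}\beta,\qquad\frac{m_i}4>2(p+1)\beta\quad(i<p).
\]
The first inequality gives $\beta>8\sqrt2>11$, and then the second gives $m_i>88p$. With probability tending to one, $\frac12+c_i<44p$ for all $i$ and $f^*\le-p/9$. In that case the origin is the unique solution of every subproblem \eqref{sub}, at every iteration.

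(b) By symmetry, the binary variables of each iterate are all zero or all one. The corresponding feasible points have value at least $-1/2$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
Let $\mathcal O$ be the set of $c$ for which \eqref{qg} holds with some $\bar x$. It is closed, because $g$ is lower semicontinuous with bounded domain. The function
\[
\psi(y):=\max_x\{\ip yx-g(x)+\tfrac q2\|x\|^2\}
\]
is convex and $\Lambda$-Lipschitz. So $P:=(I+q\partial\psi)^{-1}$ is $1$-Lipschitz and satisfies $\|P(c)-c\|\le q\Lambda$.

Fix $y$, and let $\bar x$ attain the maximum. Rearranging the maximality of $\bar x$ gives exactly \eqref{qg} with $c=y+q\bar x$. Also $\bar x\in\partial\psi(y)$, so $P(c)=y$. Hence $P(\mathcal O)=\R^n$.

Let $\phi$ be the density of $N(0,\sigma^2I)$, and let $\underline\phi(y):=\min_{\|u\|\le q\Lambda}\phi(y+u)$. Since $|\det\nabla P|\le1$ almost everywhere, the area formula gives
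\[
\int_{\mathcal O}\phi\ge\int_{\mathcal O}\underline\phi\circ P\ge\int_{\R^n}\underline\phi=\E\exp\Big(-\frac{q\Lambda\|c\|}{\sigma^2}-\frac{q^2\Lambda^2}{2\sigma^2}\Big).
\]
The lemma follows from $e^{-s}\ge1-s$ and $\E\|c\|\le\sigma\sqrt n$.\qed

\section{Proofs of Lemmas~\ref{lem:random} and~\ref{lem:ties}}\label{app:random}
Let $\mathcal G\subset\B$ be a $p^{-2}$-net of $\B$ with $|\mathcal G|\le(3Rp^2)^d$, and put $t:=\log(16p^2|\mathcal G|^2)\le K\ell$. We always apply Lemma~\ref{lem:chernoff} with this $t$.

For Lemma~\ref{lem:random} we use at most $3|\mathcal G|^2$ such inequalities, with total failure probability at most $1/(4p)$. The sum in \eqref{E0} has mean at most $\sigma\Lambda p$, and it is a $\sigma\sqrt p$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, \eqref{E0} fails with probability at most $e^{-p/2}\le1/(4p)$.

\medskip\noindent\emph{Upper bound in Lemma~\ref{lem:random}(a).}
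For $i\in\cS$ we have $0\le\delta^2\varphi_i(\mu;h)\le\|h\|^2/q_i$. For $i\in\cN$ we have $\varphi_i(\mu)=h_i^*(A_i^*\mu+c_i)$, where the conjugate $h_i^*$ is convex and $\Lambda$-Lipschitz. So the variables $X_i:=\delta^2\varphi_i(\mu;h)$ are independent and lie in $[0,2\Lambda\|h\|]$. This already proves the bound for $\|h\|\ge1$, with $S=3\Lambda$.

The function $F_i(v):=\E h_i^*(v+c_i)$ has Hessian $\sigma^{-2}\E[\nabla h_i^*(v+c_i)c_i^*]\preceq(\Lambda/\sigma)I$. Hence $\E X_i\le(\Lambda/\sigma)\|h\|^2$. By Lemma~\ref{lem:chernoff}, for all $\mu,h\in\mathcal G$,
\[
\sum_{i\in\cN}X_i\le\frac{2\Lambda p}\sigma\|h\|^2+2\Lambda t\|h\|\le Kp\|h\|^2+K\ell^2/p.
\]
The left side is $Kp$-Lipschitz in $(\mu,h)$. So the bound extends to all $\mu,h\in\B$, with a larger $K$.

\medskip\noindent\emph{Lower bound in Lemma~\ref{lem:random}(a).}
Under (A3)(a), the conjugate $f_i^*$ is $(1/L_i)$-strongly convex for $i\in\cS$. Thus $\delta^2\Psi(\mu;h)\ge\ip h{Hh}\ge p\|h\|^2/\Lambda$.

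Now assume (A3)(b), and fix a unit vector $e\in\R^d$. The widths
\[
\xi_i:=\max\{\ip e{A_i(x-x')}:x,x'\in\dom h_i\}
\]
are at most $2\Lambda$, and their sum is at least $2p/\Lambda$. So at least $p/(2\Lambda^2)$ blocks have $\xi_i\ge1/\Lambda$.

Take such a block, and put $u:=A_i^*e$ and $a:=9\Lambda^2$. For $\|y\|\le1$, assumption (A1) gives
\[
\delta^2h_i^*(y;au)\ge a\xi_i-8\Lambda\ge1.
\]
Let $\nu$ be the second distributional derivative of $h_i^*$ in the direction $u$, which is a nonnegative measure. Write $O_s$ for the closed ball of radius $s$ about the origin in $\R^{n_i}$. Integrating the last inequality over $y\in O_1$ gives
\[
\mathrm{vol}(O_1)\le\int_{-a}^a(a-|s|)\,\nu(O_1+su)\,ds\le a^2\nu(O_{a+1}).
\]
With $\phi$ the density of $c_i$, it follows that for $\|v\|\le2R$,
\[
\ip u{\nabla^2F_i(v)u}=\int\phi(y-v)\,\nu(dy)\ge a^{-2}\,\mathrm{vol}(O_1)\min_{O_{a+1+2R}}\phi\ge1/K.
\]
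Taking $e=h/\|h\|$, we conclude that $\sum_{i\in\cN}\E X_i\ge p\|h\|^2/K$ for all $\mu,h\in\B$. By Lemma~\ref{lem:chernoff}, for all $\mu,h\in\mathcal G$,
\[
\sum_{i\in\cN}X_i\ge\frac{p\|h\|^2}{2K}-2\Lambda t\|h\|\ge\frac{p\|h\|^2}{4K}-\frac{4K\Lambda^2t^2}p.
\]
This extends to $\B$ as before.

\medskip\noindent\emph{Proof of Lemma~\ref{lem:random}(b).}
Fix $\mu'\in\mathcal G$. Apply Lemma~\ref{lem:growth} to $g=h_i-\ip{\mu'}{A_i\,\cdot}$ with $q=8\tau\le1$. The failure events are independent, and each has probability at most $K\tau$. By Lemma~\ref{lem:chernoff}, at most $K\tau p+t\le KB$ of them occur, simultaneously for all $\mu'\in\mathcal G$.

Every other block satisfies $e_i(x;\mu')\ge4\tau\|x-\bar x\|^2$, and hence
\[
2\tau\|x-x'\|^2\le e_i(x;\mu')+e_i(x';\mu').
\]
Finally, $e_i(x;\cdot)$ is $2\Lambda$-Lipschitz. This gives \eqref{sep} at every $\mu$ within $p^{-2}$ of $\mu'$.\qed

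\medskip\noindent\emph{Proof of Lemma~\ref{lem:ties}.}
Write $c_i=(c_i^z,c_i^y)$. Given $c_i^y$, the quantity $\Theta_{i,z,z'}(\mu)$ equals $\ip{c_i^z}{z'-z}$ plus a constant. It is therefore Gaussian with variance at least $\sigma^2$. So block $i$ is counted at $(\mu,s)$ with probability at most $\Lambda^2s/\sigma$, independently of the other blocks.

Apply Lemma~\ref{lem:chernoff} for all $\mu\in\mathcal G$ and $s=j/p$ with $j=1,\dots,p$. With probability at least $1-1/(2p)$, each of these counts is at most $2\Lambda^2j/\sigma+t$. For $j>p$ the same bound is trivial. A general pair $(\mu,s)$ is handled by moving $\mu$ to the net and taking $j=\lceil ps+2\Lambda/p\rceil$.\qed

\end{document}
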